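# A Short Proof of Oracle Efficiency and Simultaneous Coverage for Dense Functional Data over a Multi-Dimensional Domain

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hu and Yang (2025) showed that the tensor product spline estimator of a functional mean over $[0,1]^D$ is oracle efficient, and that it yields a data-driven simultaneous confidence region (SCR) with correct asymptotic coverage and width of order $n^{-1/2}$. A short, elementary proof of both statements is given. It covers independent Hölder-smooth trajectories observed with independent errors on a dense regular grid, under summability, moment and knot conditions implied by theirs. The spline order is assumed to be at least the smoothness index, a requirement that is implicit in their work and cannot be omitted. The proof rests on one bound for weighted sums of trajectory estimation errors. Equal weights give oracle efficiency, coordinate vectors give consistency of the covariance estimator, and Gaussian weights justify the simulated quantile. No strong approximation theorem, Gaussian comparison inequality, entropy bound or spline approximation theorem is used.

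*Key words and phrases:* Exact quantile; Functional data; Gaussian multiplier; Oracle efficiency; Simultaneous confidence region; Tensor product spline

## 1. Introduction

In functional data analysis, a question about the mean usually concerns the whole domain at once, and the appropriate tool is a simultaneous confidence region (SCR). For densely observed data, SCRs were built from local linear smoothers by Degras (2011), and from splines by Cao et al. (2012), Wang et al. (2020) and Li and Yang (2023), among others. The spline theory proceeds through *oracle efficiency*: the estimator is uniformly within $o_p(n^{-1/2})$ of the average of the unobserved trajectories.

Hu and Yang (2025), hereafter HY, established oracle efficiency on $\mathcal X=[0,1]^D$ for every $D$. They also proved that the SCR remains valid when its variance function and quantile are estimated. These are their Theorems 2 and 5, and the purpose of this paper is to prove them more simply.

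The trajectories are independent copies $\eta_i=m+R_i$ of a random field with mean $m$, where $R_i=\sum_{k\ge1}\xi_{ik}\phi_k$ is the Karhunen–Loève expansion. Their covariance function is $G(x,x')=\sum_k\phi_k(x)\phi_k(x')$. For $j=(j_1,\dots,j_D)$ with $1\le j_d\le N_d$, put $x_j=(j_1/N_1,\dots,j_D/N_D)$. The data are
$$
Y_{ij}=\eta_i(x_j)+\sigma_i(x_j)\varepsilon_{ij},\qquad 1\le i\le n. \tag{1.1}
$$

HY arrange the errors along a path through the grid and couple partial sums of errors and scores with Gaussian sums, using Götze and Zaitsev (2010). They treat the estimated quantile by the Gaussian comparison inequality of Chernozhukov et al. (2015), and take the existence of exact quantiles from Yang (2025a,b).

Other arguments are known in neighbouring settings. The closest is that of Berger et al. (2023), who prove a sup-norm central limit theorem on multivariate grids and allow rougher trajectories. They require locally supported smoothing weights, which least squares splines generally do not have. They control sub-Gaussian errors by Dudley's entropy bound, and turn to Gaussian approximation for errors with finitely many moments. Cai and Hu (2024) treat splines under random design on an interval, with bands based on Gaussian approximation. Dette and Hu (2026) obtain uniform rates for splines under spatial dependence and sub-Gaussian tails, but no SCR.

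The present proof starts from the observation that oracle efficiency has nothing to do with the weights being equal. Theorem 2 shows that $\sum_ia_i(\widehat\eta_i-\eta_i)$ is negligible for any $a$ in the Euclidean unit ball, where $\widehat\eta_i$ is the fitted trajectory. This takes a geometric series and the inequality $e^u\le1+u+u^2$ for $|u|\le1$. The process simulated for the quantile is itself a weighted sum of fitted trajectories, so the same theorem removes the smoothing from both the statistic and its simulated copy. What remains is a finite-dimensional limit. Apart from the basic B-spline properties stated in Section 2, only textbook analysis and probability are used.

The individual devices are known, and the contribution lies in their combination. The error decomposition is that of Cao et al. (2012). Lemma A.1 uses the band matrix argument of Demko et al. (1984), applied to tensor products by Yoo and Ghosal (2016); see also Huang (2003) for sup-norm stability of spline regression. Lemma A.2 follows the classical proof of Bernstein's inequality, with a quadratic majorant in the spirit of Catoni (2012). Gaussian multipliers appear in Chang et al. (2017) and Telschow and Schwartzman (2022), and Cardot et al. (2013) justify simulated quantiles by conditional weak convergence. Lemma A.3 is the truncation argument of Billingsley (1999, Theorem 3.2). Results like Proposition 1 are due to Gaenssler et al. (2007) and Yang (2025a,b), and the proof included here uses conditioning and convexity as in Davydov et al. (1998).

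Section 2 defines the estimator. Section 3 states the results, numbered as in HY, and compares the assumptions. Section 4 concludes, and the Appendix contains all proofs.

## 2. Estimator of the mean function

In direction $d$, take $N_{s_d}$ equally spaced interior knots, at spacing $h_d=(N_{s_d}+1)^{-1}$. The knots partition $\mathcal X$ into cells, which are products of half-open intervals, the last interval in each direction being closed. Let $\mathscr H$ be the space of tensor product splines of order $p$ on this partition. It has dimension $K_n=\prod_d(N_{s_d}+p)$ and contains all polynomials of degree less than $p$.

For an array $y=(y_j)$, let $\Pi y$ be the element $s\in\mathscr H$ minimizing $\sum_j\{y_j-s(x_j)\}^2$. For a function $f$, let $\Pi f$ be the fit to its grid values. With $Y_i=(Y_{ij})_j$, define
$$
\widehat\eta_i=\Pi Y_i,\qquad \widehat m=\frac1n\sum_{i=1}^n\widehat\eta_i,\qquad \overline m=\frac1n\sum_{i=1}^n\eta_i,
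$$
$$
\widehat G(x,x')=\frac1n\sum_{i=1}^n(\widehat\eta_i-\widehat m)(x)\,(\widehat\eta_i-\widehat m)(x').
$$

Since $\Pi$ does not depend on the basis of $\mathscr H$, one may choose a basis that looks the same on every cell. Let $b$ be the B-spline of order $p$ with knots $0,1,\dots,p$, and put
$$
B_J(x)=\prod_{d=1}^Db(x_d/h_d-J_d),\qquad 1-p\le J_d\le N_{s_d}.
$$
For $p=1$, these are taken to be the indicators of the cells. The following facts are standard (de Boor (2001), Chapter IX).

- The $B_J$ form a basis of $\mathscr H$, are nonnegative, and sum to one on $\mathcal X$.
- $B_J(x)=0$ unless $0\le x_d/h_d-J_d\le p$ for all $d$.
- Exactly $p^D$ of them are not identically zero on a given cell. When the cell is rescaled to the unit cube, they become a fixed family of linearly independent polynomials.

## 3. Asymptotic results

### 3.1 Assumptions

Write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the sup norm. For an integer $q\ge0$ and $\mu\in(0,1]$, let $\mathcal C^{q,\mu}$ consist of the $q$ times continuously differentiable functions on $\mathcal X$ with
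$$
\|f\|_{q,\mu}=\max_{|\boldsymbol\alpha|=q}\ \sup_{x\ne x'}\frac{|\partial^{\boldsymbol\alpha} f(x)-\partial^{\boldsymbol\alpha} f(x')|}{\|x-x'\|^\mu}<\infty .
$$
Put $N=\min_dN_d$ and $N_s=\min_dN_{s_d}$. Limits are taken as $n\to\infty$, and $c,C$ denote positive constants that depend only on the model.

**(B1)** The functions $m$ and $\phi_k$ lie in $\mathcal C^{q,\mu}$, where $p^*=q+\mu\le p$. Moreover, $\sum_k(\|\phi_k\|_\infty+\|\phi_k\|_{q,\mu})<\infty$ and $\min_xG(x,x)>0$.

**(B2)** The sequences $(\xi_{ik})_{k\ge1}$ are i.i.d. over $i$. Their entries are uncorrelated, with mean 0 and variance 1, and $\sup_k\mathbb E|\xi_{1k}|^{\omega_0}<\infty$ for some $\omega_0\ge4$.

**(B3)** For a constant $\bar\sigma>0$, $\|\sigma_i\|_\infty\le\bar\sigma$ for all $i$. The errors $\varepsilon_{ij}$, $i\in\mathbb N_+$, $j\in\mathbb N_+^D$, are i.i.d. with mean 0 and variance 1. For some $\beta>0$,
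$$
\mathbb P\Big(\max_{i\le n,\ j_d\le N_d}|\varepsilon_{ij}|>3N^\beta\Big)=O(N^{-1}). \tag{3.1}
$$

**(B4)** One has $\max_dN_d=O(N)$, $\max_dN_{s_d}=O(N_s)$, $n=O(N^\theta)$ and $N_s=N^{\gamma+o(1)}$, where $\theta>0$ and $\theta/(2p^*)<\gamma<1-\beta/D$.

Let $M=\prod_dN_dh_d\asymp(N/N_s)^D$ be the average number of design points per cell, and set
$$
\delta_n=\Big(\frac{\log N}{M}\Big)^{1/2}+\frac{N^\beta\log N}{M}.
$$
The two bounds on $\gamma$ give, for some $\varrho\in(0,1/2]$,
$$
n^{1/2}N_s^{-p^*}+\delta_n=O(n^{-\varrho}). \tag{3.2}
$$

**Remark 1.** *When $p\ge p^*$, Assumptions (A1)–(A6) of HY imply (B1)–(B4) with $\beta=D\beta_2$.* Apart from (3.1), conditions (B1)–(B3) are contained in their model and their (A1), (A2), (A4) and (A5). Condition (B4) follows from (A3) and (A6), since their range for $\gamma$ lies within $(\theta/(2p^*),\,1-D\beta_2-\theta/2)$.

To obtain (3.1), recall that (A5) postulates standard normal variables $Z_{ij}$ with the following property. Outside an event of probability $O(N^{-\gamma_2})$, where $\gamma_2>1$, all partial sums of $\varepsilon_{ij}-Z_{ij}$ along an enumeration of the grid are bounded in absolute value by $N^\beta$, for all $i\le n$. Subtracting consecutive sums gives $|\varepsilon_{ij}|\le|Z_{ij}|+2N^\beta$. Finally,
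$$
\mathbb P(\max_{i,j}|Z_{ij}|>N^\beta)\le CnN^D\exp(-N^{2\beta}/2)=O(N^{-1}).
$$

Markov's inequality also gives (3.1) whenever $\mathbb E|\varepsilon_{ij}|^{(D+1+\theta)/\beta}<\infty$. Under a moment condition such as their (A5'), therefore, no coupling has to be constructed.

**Remark 2.** HY do not display the condition $p\ge p^*$, although their default choice is $p=p^*=4$. It cannot be omitted. Take $\phi_1\equiv1$, $\phi_k\equiv0$ for $k>1$, $\sigma_i\equiv1$, and normal scores and errors. Let $N_d=\lceil n^2\log n\rceil$ and $N_{s_d}=\lceil N^\gamma\rceil$. For polynomial $m$, (A1)–(A6) hold with their parameters
$$
p^*=4,\quad \nu=1,\quad\theta=1/2,\quad\omega_0=8,\quad D\beta_2=1/10,\quad 3/32<\gamma<13/20 .
$$
Choose $p=2$, $m(x)=x_1^2$ and $\gamma=1/10$. Restricting to one cell shows that $\overline m$ is at distance at least $cN_s^{-2}\gg n^{-1/2}$ from $\mathscr H$, so oracle efficiency fails.

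### 3.2 Error decomposition

With $e_i=(\sigma_i(x_j)\varepsilon_{ij})_j$, linearity of $\Pi$ gives
$$
\widehat\eta_i-\eta_i=(\Pi\eta_i-\eta_i)+\Pi e_i. \tag{3.3}
$$
Lemmas A.1 and A.2 bound the two terms and lead to the next two theorems.

**Theorem 1.** *Under (B1)–(B4),*
$$
\max_{i\le n}\|\widehat\eta_i-\eta_i\|_\infty=O_{a.s.}\big(N_s^{-p^*}n^{1/\omega_0}+\delta_n\big).
$$

**Theorem 2.** *Under (B1)–(B4), for every $\epsilon>0$,*
$$
\sup_{a\in\mathbb R^n,\ \|a\|\le1}\ \mathbb P\Big\{\Big\|\sum_{i=1}^na_i(\widehat\eta_i-\eta_i)\Big\|_\infty>\epsilon\Big\}\to0 .
$$
*In particular, the weights $a_i=n^{-1/2}$ give $\|\widehat m-\overline m\|_\infty=o_p(n^{-1/2})$.*

**Remark 3.** Theorem 1 differs from its counterpart in HY, whose printed rate is $N_s^{-p}(n\log n)^{2/\omega_0}+N^{\beta-1}N_s$. For $D\ge2$ one has $\delta_n=o(N^{\beta-1}N_s)$, so Theorem 1 gives that rate with $p^*$ in place of $p$. The exponent cannot exceed $p^*$ in general: for noninteger $p^*$, the function $x_1^{p^*}$ is at distance at least $cN_s^{-p^*}$ from $\mathscr H$.

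For $D=1$, the printed rate can fail even when $p=p^*$. In the setting of Remark 2, take $m=0$, $p=4$ and $\gamma=1/2$. The printed rate is then $N^{-2/5}$. But the mean square of $\widehat\eta_1-\eta_1$ over the grid is distributed as $\chi^2_{K_n}/N$, so its sup norm is at least of order $N^{-1/4}$. Neither point affects Theorems 2–5.

### 3.3 Two-sided and one-sided regions

For $\mathcal T\subset\mathcal X$, let $\Gamma_{\mathcal T}(f)$ denote $\sup_{\mathcal T}|f|$ in the two-sided case and $\sup_{\mathcal T}f$ in the one-sided case. Write $\Gamma=\Gamma_{\mathcal X}$. Everything below applies to both cases. Let $Z_1,Z_2,\dots$ be i.i.d. $N(0,1)$ variables independent of the data $\mathbf Y$.

**Proposition 1.** *Let $\mathcal T$ be nonempty and compact. Let $f_1,f_2,\dots$ be continuous functions on $\mathcal T$ with no common zero and with $\sum_k\|f_k\|_\infty<\infty$. Then the distribution function of $\Gamma_{\mathcal T}(\sum_kZ_kf_k)$ is continuous and takes each value in $(0,1)$ exactly once.*

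Now put
$$
v(x)=G(x,x)^{1/2},\qquad f_k=\phi_k/v,\qquad \Xi=\sum_kZ_kf_k .
$$
Under (B1), $\sum_k\|f_k\|_\infty<\infty$ and $\sum_kf_k^2=1$. Hence $\Gamma(\Xi)$ has a unique exact quantile $Q_{1-\alpha}$ for each $\alpha\in(0,1)$. By symmetry, so does $\inf\Xi$.

**Theorem 3.** *Under (B1) and (B2), $n^{1/2}(\overline m-m)/v\to_d\Xi$ in $\mathcal C(\mathcal X)$.*

**Theorem 4.** *Under (B1)–(B4), $\|\widehat G-G\|_\infty=O_p(n^{-\varrho})$, with $\varrho$ as in (3.2).*

Let $\widehat v(x)=\widehat G(x,x)^{1/2}$. Let $\widehat\phi_k\in\mathscr H$ be the rescaled eigenfunctions of $\widehat G$, so that $\widehat G(x,x')=\sum_{k\le K_n}\widehat\phi_k(x)\widehat\phi_k(x')$. Define
$$
S_n=n^{1/2}(\widehat m-m)/\widehat v,\qquad \widehat\Xi=\sum_{k\le K_n}Z_k\widehat\phi_k/\widehat v .
$$
By Theorem 4, the event $\inf\widehat v>0$ has probability tending to one. Ratios with denominator $\widehat v$ are set to zero off this event.

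Let $\mathcal T_n\subset\mathcal X$ be nonrandom finite sets with
$$
\kappa_n=\sup_{x\in\mathcal X}\min_{t\in\mathcal T_n}\|x-t\|\to0. \tag{3.4}
$$
The simulation grids of HY satisfy (3.4). Let $\widehat Q_{1-\alpha}$ be the $(1-\alpha)$-quantile of $\Gamma_{\mathcal T_n}(\widehat\Xi)$ given $\mathbf Y$. By Proposition 1, it is exact and unique when $\inf\widehat v>0$.

**Theorem 5.** *Under (B1)–(B4) and (3.4), the following hold for each $\alpha\in(0,1)$.*

*(a)* $\displaystyle\sup_{z\in\mathbb R}\big|\mathbb P\{\Gamma(S_n)\le z\}-\mathbb P\{\Gamma_{\mathcal T_n}(\widehat\Xi)\le z\mid\mathbf Y\}\big|\to_p0$.

*(b)* $\widehat Q_{1-\alpha}\to_pQ_{1-\alpha}$ *and* $\|\widehat Q_{1-\alpha}\widehat v-Q_{1-\alpha}v\|_\infty\to_p0$.

*(c)* $\mathbb P\{\Gamma(S_n)\le\widehat Q_{1-\alpha}\}\to1-\alpha$, *and* $S_n(x)\to_dN(0,1)$ *for each* $x\in\mathcal X$.

In the two-sided case, (c) says that $\widehat m\pm n^{-1/2}\widehat Q_{1-\alpha}\widehat v$ is an SCR of asymptotic level $1-\alpha$, and that normal quantiles give valid pointwise intervals. By (b), the half-width of the SCR is $n^{-1/2}v(x)\{Q_{1-\alpha}+o_p(1)\}$, uniformly in $x$. In the one-sided case, $\widehat m-n^{-1/2}\widehat Q_{1-\alpha}\widehat v$ is a simultaneous lower confidence bound of the same level.

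## 4. Concluding remarks

Oracle efficiency and the validity of the data-driven SCR both follow from one weighted bound. Several conditions of HY turn out to be unnecessary: smoothness of the $\sigma_i$, independence of the scores over $k$, independence between scores and errors, a decay rate for the tail of $\sum_k\|\phi_k\|_\infty$, and any growth rate for the simulation grid. The argument gives no rate for the coverage error, a question for which quantitative Gaussian approximation remains the natural tool.

## Appendix: Proofs

Throughout, $n$ is sufficiently large.

### A.1 Two lemmas

For an array $y$, define the local averages $\ell_J(y)=M^{-1}\sum_jB_J(x_j)y_j$. Each $B_J$ is bounded by one and is nonzero at no more than $CM$ design points.

**Lemma A.1.** *Under (B4), with $p\ge p^*$, the fit $\Pi y$ is unique, and for all arrays $y$ and all $f\in\mathcal C^{q,\mu}$,*
$$
\text{(i)}\ \ \|\Pi y\|_\infty\le C\max_J|\ell_J(y)|,\qquad
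\text{(ii)}\ \ \|\Pi f-f\|_\infty\le CN_s^{-p^*}\|f\|_{q,\mu}.
$$

*Proof.* Let $B(x)=(B_J(x))_J$ and $V=M^{-1}\sum_jB(x_j)B(x_j)^\top$. Each cell contributes a $p^D\times p^D$ block to $V$. After rescaling the cell, this block is a Riemann sum, of mesh $O(N_s/N)\to0$, for the Gram matrix of a fixed linearly independent family of polynomials. The eigenvalues of all blocks therefore lie between two positive constants. Each index $J$ occurs in at least one and at most $p^D$ blocks. Adding the quadratic forms shows that the eigenvalues of $V$ lie in a fixed interval $[c,\Lambda]$ with $0<c<\Lambda$.

Thus $A=I-V/\Lambda$ has spectral norm at most $\rho=1-c/\Lambda<1$, and the normal equations give
$$
\Pi y(x)=B(x)^\top V^{-1}\ell(y)=\Lambda^{-1}\sum_{k\ge1}\{A^{k-1}B(x)\}^\top\ell(y).
$$
The vector $A^{k-1}B(x)$ has norm at most $\rho^{k-1}$. Since $A_{JJ'}=0$ when $\max_d|J_d-J'_d|>p$, this vector vanishes outside
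$$
\mathcal J_k=\{J:\max_d|J_d-x_d/h_d|\le kp\},
$$
a set of at most $(2kp+1)^D$ indices. Hence
$$
|\Pi y(x)|\le C\sum_{k\ge1}k^D\rho^{k-1}\max_{J\in\mathcal J_k}|\ell_J(y)|, \tag{A.1}
$$
which proves (i).

For (ii), fix $x$ and let $\pi$ be the Taylor polynomial of $f$ at $x$, of degree $q\le p-1$. Since $\Pi\pi=\pi$ and $\pi(x)=f(x)$, one has $\Pi f(x)-f(x)=\Pi(f-\pi)(x)$. For $J\in\mathcal J_k$, the support of $B_J$ lies within distance $Ck/N_s$ of $x$. Taylor's theorem then gives $|\ell_J(f-\pi)|\le C(k/N_s)^{p^*}\|f\|_{q,\mu}$. Insert this in (A.1). ∎

Put $L=3(2N)^\beta$ and $E_n=\{\max_{i\le n,\,j_d\le N_d}|\varepsilon_{ij}|\le L\}$. By (3.1), $\mathbb P(E_n)\to1$.

**Lemma A.2.** *Under (B1), (B3) and (B4), there is a constant $C_0$ such that, for every $a\in\mathbb R^n$ with $\|a\|\le1$,*
$$
\mathbb P\Big(E_n\cap\Big\{\Big\|\sum_ia_i\Pi e_i\Big\|_\infty>C_0\delta_n\Big\}\Big)\le n^{-3}.
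$$

*Proof.* Let $y=\sum_ia_ie_i$ and $\lambda=\min\{(M\log N)^{1/2},\,M/(\bar\sigma L)\}$. Fix $J$ and a sign, and write
$$
\pm\lambda\ell_J(y)=\sum_{i,j}u_{ij},\qquad u_{ij}=\pm\lambda M^{-1}a_iB_J(x_j)\sigma_i(x_j)\varepsilon_{ij}.
$$
The $u_{ij}$ are independent and centered, and $\sum_{i,j}\mathbb Eu_{ij}^2\le C\lambda^2/M\le C\log N$. On $E_n$ they all lie in $[-1,1]$, where $e^u\le1+u+u^2$. This quadratic is positive on the whole real line, so
$$
\mathbb E\big[1_{E_n}e^{\pm\lambda\ell_J(y)}\big]\le\mathbb E\prod_{i,j}(1+u_{ij}+u_{ij}^2)=\prod_{i,j}(1+\mathbb Eu_{ij}^2)\le N^C .
$$
Markov's inequality and a union bound give
$$
\mathbb P\big(E_n\cap\{\max_J|\ell_J(y)|>t\lambda^{-1}\log N\}\big)\le2K_nN^{C-t}.
$$
Both $K_n$ and $n$ are bounded by powers of $N$, so the right side is at most $n^{-3}$ for a large constant $t$. Since $\lambda^{-1}\log N\le C\delta_n$, Lemma A.1(i) completes the proof. ∎

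### A.2 Proofs of Theorems 2 and 1

Let $U_i=\|m\|_{q,\mu}+\sum_k|\xi_{ik}|\,\|\phi_k\|_{q,\mu}$. These variables are i.i.d., and $\mathbb EU_1^{\omega_0}<\infty$ by Minkowski's inequality. The series for $\eta_i$ converges uniformly almost surely, because $\mathbb E\sum_k|\xi_{ik}|\,\|\phi_k\|_\infty<\infty$. Applying Lemma A.1(ii) term by term in (3.3) gives
$$
\Big\|\sum_ia_i(\widehat\eta_i-\eta_i)\Big\|_\infty\le CN_s^{-p^*}\sum_i|a_i|U_i+\Big\|\sum_ia_i\Pi e_i\Big\|_\infty. \tag{A.2}
$$

**Proof of Theorem 2.** If $\|a\|\le1$, then $\sum_i|a_i|\le n^{1/2}$. Apply Markov's inequality to the first term of (A.2) and Lemma A.2 to the second. Once $C_0\delta_n\le\epsilon/2$, the probability in the theorem is at most
$$
C\epsilon^{-1}n^{1/2}N_s^{-p^*}+n^{-3}+\mathbb P(E_n^c).
$$
This bound does not depend on $a$, and it tends to zero by (3.1) and (3.2). ∎

**Proof of Theorem 1.** Use (A.2) with the $n$ coordinate vectors. Since $\sum_i\mathbb P(U_i>i^{1/\omega_0})<\infty$, the Borel–Cantelli lemma gives $\max_{i\le n}U_i=O_{a.s.}(n^{1/\omega_0})$. By Lemma A.2, the event $E_n\cap\{\max_i\|\Pi e_i\|_\infty>C_0\delta_n\}$ has probability at most $n^{-2}$, so almost surely it occurs only finitely often.

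It remains to show that almost surely $E_n$ holds for all large $n$. Group the sample sizes $n$ according to the integer $r$ with $2^r\le N<2^{r+1}$. Each nonempty group is finite; let $n'$ be its largest member and $N'$ the corresponding value of $N$. All errors used within the group have $i\le n'$ and $j_d\le C2^r$. Their indices are thus covered by a bounded number of translates of the index set used at $n'$. Also, $L\ge3(N')^\beta$ throughout the group. As the errors are i.i.d., (3.1) shows that some $E_n$ in the group fails with probability $O(2^{-r})$. This is summable in $r$. ∎

### A.3 Proof of Proposition 1

For $u\in\mathbb R^r$, put $s_u=\sum_{k\le r}u_kf_k$, and let $W_r=\sum_{k>r}Z_kf_k$. Then $\mathbb E\|W_r\|_\infty\to0$ as $r\to\infty$.

By compactness, there is an $r$ for which $f_1,\dots,f_r$ have no common zero. Given $W_r$, the function $\psi(u)=\Gamma_{\mathcal T}(s_u+W_r)$ is convex. It has no local maximum: if the supremum defining $\psi(u)$ is attained at $x$, then moving $u$ in one of the directions $\pm(f_1(x),\dots,f_r(x))$ strictly increases $\psi$. Hence $\{\psi=z\}$ lies in the boundary of the convex set $\{\psi\le z\}$, which is Lebesgue null. Since $(Z_1,\dots,Z_r)$ has a density and is independent of $W_r$, the law of $\Gamma_{\mathcal T}(\sum_kZ_kf_k)$ has no atoms.

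Next, $\mathcal I=\bigcup_r\{\Gamma_{\mathcal T}(s_u):u\in\mathbb R^r\}$ is an increasing union of intervals, hence an interval, and its closure carries this law. Let $z=\Gamma_{\mathcal T}(s_u)\in\mathcal I$ and $\epsilon>0$. Append zeros to $u$ until $r$ is so large that $\mathbb P(\|W_r\|_\infty<\epsilon)>0$. Independently, $\|\sum_{k\le r}Z_kf_k-s_u\|_\infty<\epsilon$ with positive probability. So $(z-2\epsilon,z+2\epsilon)$ has positive mass. The support is therefore the interval $\overline{\mathcal I}$, and the distribution function increases strictly on it. ∎

### A.4 Proofs of Theorems 3–5

From here on, $f_k=\phi_k/v$.

**Lemma A.3.** *Assume (B1). Let $\zeta_{nk}$ be random variables with $\mathbb E\zeta_{nk}^2\le1$, and let $\mathcal F$ be a $\sigma$-field. Suppose that, for each $r$, the conditional law of $(\zeta_{n1},\dots,\zeta_{nr})$ given $\mathcal F$ converges weakly to $N(0,I_r)$ almost surely. Then, for every bounded Lipschitz $\Phi:\mathcal C(\mathcal X)\to\mathbb R$,*
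$$
\mathbb E\Big\{\Phi\Big(\sum_k\zeta_{nk}f_k\Big)\,\Big|\,\mathcal F\Big\}\to\mathbb E\Phi(\Xi)\quad\text{in }L^1 .
$$

*Proof.* If both series are cut after $r$ terms, the claim follows from the hypothesis and bounded convergence. Cutting changes each side by at most $\mathrm{Lip}(\Phi)\sum_{k>r}\|f_k\|_\infty$ in $L^1$, uniformly in $n$. Let $r\to\infty$. ∎

**Proof of Theorem 3.** With $\zeta_{nk}=n^{-1/2}\sum_i\xi_{ik}$,
$$
X_n:=n^{1/2}(\overline m-m)/v=\sum_k\zeta_{nk}f_k .
$$
By the central limit theorem in $\mathbb R^r$, Lemma A.3 applies with the trivial $\sigma$-field. ∎

**Proof of Theorem 4.** Let $\widetilde G(x,x')=n^{-1}\sum_iR_i(x)R_i(x')$. The scores have bounded fourth moments, so
$$
\mathbb E\|\widetilde G-G\|_\infty\le\sum_{k,l}\|\phi_k\|_\infty\|\phi_l\|_\infty\,\mathbb E\Big|\frac1n\sum_i\xi_{ik}\xi_{il}-1_{\{k=l\}}\Big|\le Cn^{-1/2}.
$$
By Theorems 1 and 3 and (3.2),
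$$
\tau_n:=\max_i\|\widehat\eta_i-\widehat m-R_i\|_\infty\le2\max_i\|\widehat\eta_i-\eta_i\|_\infty+\|\overline m-m\|_\infty=O_p(n^{-\varrho}).
$$
Since $\mathbb E\|R_1\|_\infty<\infty$, it follows that $\|\widehat G-\widetilde G\|_\infty\le2\tau_nn^{-1}\sum_i\|R_i\|_\infty+\tau_n^2=O_p(n^{-\varrho})$. ∎

**Proof of Theorem 5.** *Step 1: the simulated process is a weighted sum.* Let $\mathcal F$ be generated by all scores and errors. Let $g_1,g_2,\dots$ be i.i.d. $N(0,1)$ variables independent of $\mathcal F$, and put $a_i^*=n^{-1/2}(g_i-\bar g)$, where $\bar g=n^{-1}\sum_{i\le n}g_i$. Given $\mathcal F$, the process
$$
\sum_ia_i^*\widehat\eta_i=n^{-1/2}\sum_ig_i(\widehat\eta_i-\widehat m)
$$
is centered Gaussian with covariance $\widehat G$. Thus the law of $S_n^*=\sum_ia_i^*\widehat\eta_i/\widehat v$ given $\mathcal F$ is the law of $\widehat\Xi$ given $\mathbf Y$.

Since $\sum_ia_i^*=0$, the unsmoothed counterpart of $S_n^*$ is
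$$
X_n^*:=\sum_ia_i^*\eta_i/v=\sum_k\zeta_{nk}^*f_k,\qquad\zeta_{nk}^*=\sum_ia_i^*\xi_{ik}.
$$
Here $\mathbb E(\zeta^*_{nk})^2=\mathbb E\|a^*\|^2\le1$. Given $\mathcal F$, the vector $(\zeta^*_{n1},\dots,\zeta^*_{nr})$ is centered normal, and its covariance is the sample covariance matrix of the first $r$ scores. That matrix tends to $I_r$ almost surely, so Lemma A.3 applies to $X_n^*$.

*Step 2: removing the smoothing and the grid.* With probability tending to one, $\|a^*\|\le2$. Apply Theorem 2 with equal weights and, conditionally on the $g_i$, with weights $a^*/2$. This gives
$$
\|\widehat vS_n-vX_n\|_\infty+\|\widehat vS_n^*-vX_n^*\|_\infty=o_p(1).
$$
Both $\mathbb E\|X_n\|_\infty$ and $\mathbb E\|X_n^*\|_\infty$ are at most $\sum_k\|f_k\|_\infty$. By Theorem 4, $\|\widehat v-v\|_\infty\to_p0$, and $v$ is bounded away from zero. Hence
$$
\|S_n-X_n\|_\infty+\|S_n^*-X_n^*\|_\infty=o_p(1). \tag{A.3}
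$$
Let $w(f,\cdot)$ denote the modulus of continuity of $f$. By (3.4) and dominated convergence,
$$
\mathbb E|\Gamma_{\mathcal T_n}(X_n^*)-\Gamma(X_n^*)|\le\sum_kw(f_k,\kappa_n)\to0 .
$$
Each $\Gamma_{\mathcal T}$ is 1-Lipschitz, so
$$
\Gamma(S_n)=\Gamma(X_n)+o_p(1),\qquad\Gamma_{\mathcal T_n}(S_n^*)=\Gamma(X_n^*)+o_p(1). \tag{A.4}
$$

*Step 3: passing to the limit.* For bounded Lipschitz $\varphi:\mathbb R\to\mathbb R$, (A.4) and Lemma A.3 with $\Phi=\varphi\circ\Gamma$ give
$$
\mathbb E\varphi(\Gamma(S_n))\to\mathbb E\varphi(\Gamma(\Xi)),\qquad
\mathbb E\{\varphi(\Gamma_{\mathcal T_n}(S_n^*))\mid\mathcal F\}\to_p\mathbb E\varphi(\Gamma(\Xi)).
$$
The distribution function $F$ of $\Gamma(\Xi)$ is continuous by Proposition 1. Bounding $1_{(-\infty,z]}$ above and below by such $\varphi$ shows that both distribution functions in (a) converge to $F(z)$, the second in probability. Monotonicity and the continuity of $F$ make the convergence uniform in $z$. This proves (a).

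By Proposition 1, $F(Q_{1-\alpha}-\epsilon)<1-\alpha<F(Q_{1-\alpha}+\epsilon)$ for each $\epsilon>0$. With probability tending to one, the conditional distribution function satisfies the same inequalities, and then $|\widehat Q_{1-\alpha}-Q_{1-\alpha}|\le\epsilon$. Together with Theorem 4, this proves (b).

Finally, Slutsky's lemma gives $\Gamma(S_n)-\widehat Q_{1-\alpha}\to_d\Gamma(\Xi)-Q_{1-\alpha}$. The limit has no atom at zero, which proves the coverage statement in (c). The pointwise statement follows from (A.3) and Theorem 3. ∎
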